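# Infinite-Depth Analysis of Adaptive Normalization: A Pinning Transition in $k$-Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-Adam optimizer of Gould and Tanaka passes the gradient through Adam's adaptive normalization $k$ times. Bounds on its updates are known, but they do not say whether the updates still point downhill. We ask what happens as the depth $k$ grows, for the exact discrete algorithm with $\epsilon=0$ and no weight decay.

For shared hyperparameters $(\beta,\gamma)\in(0,1)^2$ and a nonzero first gradient, each update converges as $k\to\infty$ to one of finitely many values. Above an explicit curve, and only there, the limit is the sign of the first gradient whatever the later gradients are. The default values $(0.999,0.9)$ lie above this curve.

We then prove a phase transition in the cost of depth on smooth losses, for $\gamma\le\beta$, exact gradients and a tuned constant learning rate. If $\gamma$ exceeds an explicit threshold $\gamma_*(\beta)<0.172(1-\beta)$, the worst-case average gradient norm over $N$ steps is $\Theta(\sqrt{k/N})$ once $k$ and $N/k$ are large. If $\gamma\le(1-\beta)^{3/2}/36$, it is $O(1/\sqrt N)$ uniformly in $k$. For $\beta=\gamma$ we locate the transition exactly, at the root $0.137\ldots$ of $\gamma^3+5\gamma^2-8\gamma+1$.

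## 1 Introduction

Adam (Kingma & Ba, 2015) divides a moving average of the gradient, with coefficient $\gamma$, by the square root of a moving average of its square, with coefficient $\beta$. Gould & Tanaka (2024) argue that normalization layers implicitly repeat this operation. They introduce $k$-Adam, which performs it $k$ times, and derive a bound on the output of each stage. From the bound they expect deeper optimizers to be more stable. Their experiments are mixed: three strategies that shrink $(\beta,\gamma)$ with $k$ work well, while reusing Adam's defaults at every stage works badly for $k>2$. All four strategies satisfy the bound.

This raises a question: **what is $\infty$-Adam, and can arbitrarily deep normalization still optimize?** A cascade of $k$ plain moving averages has mean lag $k\gamma/(1-\gamma)$, so one might expect any positive momentum to be fatal at large depth. That expectation is false. Normalization pulls every update towards $+1$ or $-1$. For small positive momentum this pull holds a sign change in place, and the lag stays bounded at all depths. Above a critical momentum the sign change escapes, and the optimizer can ignore its gradients for a time proportional to $k$.

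The results fall into two parts:

- **Sec. 3. Theory of the infinite-depth limit.** For shared hyperparameters and a nonzero first gradient, we prove that $\infty$-Adam exists and determine exactly when it ignores all later gradients. For $\gamma\le\beta$, we prove a delay linear in $k$ above the curve $\gamma_*(\beta)$. For small momentum we prove that no depth can reverse an Adam update of size at least $1/2$.
- **Sec. 4. Cost of depth in optimization.** For $\gamma\le\beta$, exact gradients and a constant learning rate, we bound the average gradient norm of $k$-Adam on smooth losses. Large depth costs a factor $\Theta(\sqrt k)$ above the curve and a bounded factor for small momentum. The boundary between these regimes is exact when $\beta=\gamma$. We also find the exact region in which $k$-Adam comes to rest after the gradient vanishes. This region shrinks with $k$.

Section 5 compares these results with earlier work.

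## 2 Depth formulation of $k$-Adam

This section recasts $k$-Adam as a dynamical system in the depth variable and identifies the one-dimensional map behind the critical momentum. No continuous-time approximation is made.

**Notation.** Operations on vectors are coordinatewise. Statements about gradient sequences are made for one coordinate, and each has a mirror image under $g\mapsto-g$. Time intervals contain integers only. Positive constants $c,C$ may change between occurrences. They depend on $(\beta,\gamma)$ but never on $k$ or the dimension.

### 2.1 Iterated adaptive normalization

**Definition 1** ($k$-Adam; Gould & Tanaka, 2024). For a sequence $x=(x_n)_{n\ge0}$, let

$$
M_\alpha(x)_n:=\frac{1-\alpha}{1-\alpha^{n+1}}\sum_{h=0}^n\alpha^hx_{n-h},\qquad
\mathcal A_{\gamma,\beta}(x):=\frac{M_\gamma(x)}{\sqrt{M_\beta(x^2)}},
$$

with $0/0:=0$. Given $\beta_j\in(0,1)$ and $\gamma_j\in[0,1)$, set $u^{(0)}=g$ and $u^{(j)}=\mathcal A_{\gamma_j,\beta_j}(u^{(j-1)})$. The update is $\theta_{n+1}=\theta_n-\eta u^{(k)}_n$. The hyperparameters are *shared* if $(\beta_j,\gamma_j)=(\beta,\gamma)$ at every stage $j$.

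We write $m^j=M_{\gamma_j}(u^{(j-1)})$ and $v^j=M_{\beta_j}((u^{(j-1)})^2)$. Two elementary facts are used throughout. First, for $t<n$,

$$
M_\alpha(x)_n=wM_\alpha(x)_t+(1-w)\bar x,\qquad (1-\alpha)\alpha^{n-t}\le w\le\alpha^{n-t},\tag{1}
$$

where $\bar x$ is a convex combination of $x_{t+1},\dots,x_n$. For $t=n-1$ the weight is $[\alpha]_n:=\alpha(1-\alpha^n)/(1-\alpha^{n+1})$, which increases from $[\alpha]_1=\alpha/(1+\alpha)$ to $\alpha$.

Second, the weight of $x_{n-h}$ in $M_\alpha(x)_n$ lies between $(1-\alpha)\alpha^h$ and $\alpha^h$. Since $M_\gamma(x)^2\le M_\gamma(x^2)$, this gives

$$
|\mathcal A_{\gamma,\beta}(x)|\le B:=(1-\beta)^{-1/2}\ \text{ if }\gamma\le\beta,\qquad|\mathcal A_{\beta,\beta}(x)|\le1.\tag{2}
$$

### 2.2 Sign changes as fronts

The constant sequences $\pm1$ are fixed by $\mathcal A_{\gamma,\beta}$. We call a sign change a *front*, and follow its position in time as the depth increases. Suppose the past is identically $+1$ and bias correction has died out. One stage then transforms the newest entry $z$ by

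$$
f_{\beta,\gamma}(z):=\frac{\gamma+(1-\gamma)z}{\sqrt{\beta+(1-\beta)z^2}}.
$$

This map is increasing on $z\le0$. For $y\ge0$, rearranging gives

$$
f_{\beta,\gamma}(-y)\le-y\iff\gamma\le\Gamma_\beta(y):=\frac{(1-\beta)\,y(1-y)}{1+\sqrt{\beta+(1-\beta)y^2}}.\tag{3}
$$

So a negative entry can survive every stage exactly when $\gamma$ is at most the following value.

**Definition 2** (Critical momentum). $\gamma_*(\beta):=\max_{0\le y\le1}\Gamma_\beta(y)$.

**Lemma 1** (Appendix A). *The function $\gamma_*$ is decreasing, its defining maximum is attained in $(0,1/2]$, and*

$$
\tfrac18(1-\beta)\le\gamma_*(\beta)\le(3-2\sqrt2)(1-\beta).
$$

*The equation $\gamma_*(\gamma)=\gamma$ has a unique solution $\gamma_c=0.137\ldots$, which is the root in $(0,1)$ of $\gamma^3+5\gamma^2-8\gamma+1$.*

The past of a real trajectory is not identically $1$, and it changes from stage to stage. Moreover, $\mathcal A_{\gamma,\beta}$ does not preserve order, so the idealized past cannot serve as a comparison. Most of the work below goes into overcoming this.

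## 3 Theory of the infinite-depth limit

We first take $k\to\infty$ at a fixed step (Section 3.1). We then give estimates that hold uniformly in the step, for moving fronts (Section 3.2) and pinned fronts (Section 3.3). These results concern individual gradient sequences, so they also apply to every realization of stochastic training.

### 3.1 Identifying $\infty$-Adam

**Theorem 1** (Appendix A). *Let $(\beta,\gamma)\in(0,1)^2$ be shared and let $g_0\ne0$.*

1. *The limit $u^{(\infty)}_n=\lim_{k\to\infty}u^{(k)}_n$ exists for every $n$. The vector $(u^{(\infty)}_0,\dots,u^{(\infty)}_n)$ belongs to a set of at most $2\cdot3^n$ points that does not depend on $g$.*
2. *We have $u^{(\infty)}_n=\operatorname{sign}(g_0)$ for all $n$ and all such $g$ if and only if*

$$
\frac{\gamma}{1+\gamma}>\gamma_*\!\left(\frac{\beta}{1+\beta}\right).
$$

Thus $\infty$-Adam always quantizes its input. At the default hyperparameters it moves along a straight line chosen by the first gradient. The fractions in part 2 come from bias correction, which makes step $1$ the easiest place to pin a front. At late steps the relevant threshold is $\gamma_*(\beta)$ itself.

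### 3.2 Moving fronts

To control fronts at late steps, we must show that a long positive stretch is flattened to $1$ within a number of stages independent of its length. The main tool is an entropy inequality. Let $\bar M_\alpha(x)_n=(1-\alpha)\sum_{h\ge0}\alpha^hx_{n-h}$ for two-sided sequences, and let $\bar{\mathcal A}$ be the corresponding normalization. Put $\varphi(t)=t-1-\log t\ge0$.

**Lemma 2** (Appendix B). *Let $0<\gamma\le\beta<1$. For every positive sequence $(x_n)_{n\in\mathbb Z}$ with $\sum_n|x_n-1|<\infty$,*

$$
\sum_n\varphi\big(\bar{\mathcal A}(x)_n^2\big)+\sum_n\varphi\big(\bar M_\beta(x^2)_n\big)\le\sum_n\varphi(x_n^2).
$$

We combine this with a Harnack-type lower bound, which removes all dependence on the gradient magnitudes.

**Theorem 2** (Appendix B). *Let $\gamma_*(\beta)<\gamma\le\beta<1$ be shared. There are $c,N_0,k_1>0$ such that, if $N\ge N_0$, $k\ge k_1$ and $g_0,\dots,g_N>0$, then*

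$$
u^{(k)}_n\ge c\qquad\text{for all }n\le N+ck.
$$

Nothing is assumed about the gradients after step $N$. **For $ck$ steps, no gradient of any size can stop the optimizer.**

### 3.3 Pinned fronts

For small momentum the behavior is the opposite. Here the hyperparameters may vary between stages.

**Definition 3** (Pinned hyperparameters). Fix $\beta\in(0,1)$. Hyperparameters with $\gamma_j\le\beta_j\le\beta$ for all $j$ are *pinned* if either

- (i) $\gamma_j\le(1-\beta)^{3/2}/36$ for all $j\ge2$, or
- (ii) $\gamma_j=\beta_j$ for all $j$, and $\gamma_j\le\gamma_c$ for all $j\ge2$.

**Theorem 3** (Appendix C). *For pinned hyperparameters there is $y>0$, depending only on $\beta$, such that for every gradient sequence and all $n$ and $k$,*

$$
u^{(1)}_n\ge\tfrac12\quad\Longrightarrow\quad u^{(k)}_n\ge y.
$$

A clear decision by the first stage passes through all later stages **in the same step**, however large their total linear lag $\sum_j\gamma_j/(1-\gamma_j)$ may be. The first stage may have large momentum. In particular, case (i) covers Adam with $\gamma_1\le\beta_1$ followed by any number of momentum-free stages with $\beta_j\le\beta$. Gould and Tanaka associate such a stage with a normalization layer.

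## 4 Cost of depth in optimization

We now let the gradients come from a loss, and show that the two kinds of front give different convergence rates (Section 4.1). We then revisit the stability region (Section 4.2) and the hyperparameter strategies of Gould and Tanaka (Section 4.3).

### 4.1 A phase transition in the convergence rate

Let $\mathcal F(S,\Delta)$ be the class of pairs $(L,\theta_0)$, in any dimension, with

$$
\|\nabla L(\theta)-\nabla L(\theta')\|_1\le S\|\theta-\theta'\|_\infty,\qquad L(\theta_0)-\inf L\le\Delta.
$$

We run $k$-Adam with $g_n=\nabla L(\theta_n)$ and a constant learning rate $\eta>0$.

**Theorem 4** (Appendix D). *On $\mathcal F(S,\Delta)$, for all $k$, $N$ and $\eta$,*

$$
\frac1N\sum_{n<N}\|g_n\|_1\le C\left(\frac{\Delta}{\eta N}+T\eta S\right).
$$

*One may take $T=k$ for any shared $0<\gamma\le\beta<1$. For pinned hyperparameters one may take $T=1$, with $C$ depending only on $\beta$.*

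Above the critical momentum the factor $k$ is necessary, and it persists for the whole run.

**Theorem 5** (Appendix E). *Let $\gamma_*(\beta)<\gamma\le\beta<1$ be shared. There are $R,k_1,c,C>0$ such that the following hold for all $k\ge k_1$ and $\eta>0$.*

1. *On $L(\theta)=\theta^2/2$, from any $|\theta_0|\ge R\eta$,*

$$
c\eta k\le\liminf_{N\to\infty}\frac1N\sum_{n<N}|\theta_n|\le\limsup_{n\to\infty}|\theta_n|\le C\eta k.
$$

2. *For every $N\ge Ck$, some convex one-dimensional problem in $\mathcal F(S,\Delta)$ has $\frac1N\sum_{n<N}|g_n|\ge c\sqrt{kS\Delta/N}$.*

Define the tuned worst-case rate

$$
\mathcal R_k(N):=\inf_{\eta>0}\ \sup_{\mathcal F(S,\Delta)}\ \frac1N\sum_{n<N}\|g_n\|_1.
$$

Theorem 5, together with Theorem 4 at $\eta=\sqrt{\Delta/(TSN)}$, gives our main conclusion.

**Corollary 1.** *Let $\gamma\le\beta$ be shared.*

- *If $\gamma>\gamma_*(\beta)$, then $\mathcal R_k(N)=\Theta(\sqrt{kS\Delta/N})$ for $k\ge k_1$ and $N\ge Ck$.*
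- *If $\gamma\le(1-\beta)^{3/2}/36$, or if $\gamma=\beta\le\gamma_c$, then $\mathcal R_k(N)=O(\sqrt{S\Delta/N})$ uniformly in $k$.*

*In particular, for $\beta=\gamma$, the rate $O(\sqrt{S\Delta/N})$ holds uniformly in the depth if and only if $\gamma\le\gamma_c$.*

### 4.2 A stability region that shrinks with depth

For $\gamma\le\beta$, the bound (2) is the same at every depth. A finer test of stability is whether a parameter comes to rest once it stops receiving gradients, as happens to the embedding of a rare token.

**Theorem 6** (Appendix F). *Let all $\beta_j,\gamma_j\in(0,1)$. Then $\sum_n|u^{(k)}_n|<\infty$ for every finitely supported gradient sequence with $g_0\ne0$ if and only if*

$$
\gamma_j^2<\beta_j\beta_{j+1}\cdots\beta_k\qquad\text{for }j=1,\dots,k.
$$

*For shared hyperparameters the condition is $\gamma^2<\beta^k$.*

For $k=1$ this is the familiar condition $\gamma^2<\beta$ (Kingma & Ba, 2015), the discrete counterpart of Gould and Tanaka's region $\mathcal B_+$. Each further stage amplifies the decaying tail of the previous one. Once $\beta^k\le\gamma^2$, a single nonzero gradient moves the parameter infinitely far.

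### 4.3 Consequences for hyperparameter choice

The naive strategy of Gould and Tanaka shares $(0.999,0.9)$ across stages. It therefore has the straight-line limit of Theorem 1 and pays the factor $\sqrt k$.

Their inverse-exp, exp and scaled strategies have $\gamma\le\beta$ and $(\beta,\gamma)\to(0,0)$ as $k\to\infty$. For large $k$ they satisfy Definition 3(i) with the upper bound $1/2$, so their rate bound does not grow with depth.

These three strategies also share a limit, namely sign descent. To see this, fix nonzero $g_0,\dots,g_n$. Let $U$ consist of $g$ and all $x$ with $x_t\operatorname{sign}(g_t)\in[1/2,2]$ for $t\le n$. As $(\beta,\gamma)\to(0,0)$, the map $\mathcal A_{\gamma,\beta}$ tends to $\operatorname{sign}(g)$ uniformly on $U$. It therefore eventually maps $U$ into itself, and $u^{(k)}_n\to\operatorname{sign}(g_n)$.

This division of the four strategies agrees with the one seen in their experiments.

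## 5 Related work

**Repeated normalization.** Gould & Tanaka (2024) define $k$-Adam, bound its updates in a continuous-time approximation, and test it for $k\le10$. We know of no earlier convergence rate or infinite-depth analysis for it. The closest results on iterated normalization concern stateless maps. Scetbon et al. (2025) show that alternating two suitable normalizations of the current gradient approaches their common fixed points. Kim et al. (2026) study convergence and divergence of stateless chains. Such maps have no memory and hence no lag. LaProp (Ziyin et al., 2020) and the method of Patitucci & Mokhtari (2026) apply momentum after a single normalization. Lee & Lee (2026) compute linear stability thresholds for two cascaded momentum filters.

**Analysis of Adam and sign descent.** The smoothness class of Section 4 is the usual one for sign descent (Balles et al., 2020). The last step of Theorem 4 is the standard descent argument for sign methods (Bernstein et al., 2018). Xie & Li (2024, Lemma 4.2) bound Adam's average update for $\gamma\le\beta$ by telescoping logarithms of the second moment. Inequality (4) in our proof of Lemma 2 is a stationary form of their argument. What we add is a functional that decreases from one stage to the next. The choice $\beta=\gamma$ is advocated by Orvieto & Gower (2025).

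**Pinning in lattice systems.** Propagation failure at weak coupling is classical for bistable lattices (Keener, 1987), and the invariant-interval proof of Theorem 3 in case (ii) follows that tradition. Carretero-González et al. (1997) establish a transition from standing to traveling fronts in one-way coupled map lattices. Those models couple a given bistable map linearly between neighbors. In $k$-Adam the bistability comes from the denominator, which also couples each step to the entire past and destroys order preservation.

## 6 Discussion

Bounded updates do not make deep normalization safe. Its behavior depends on whether sign changes stay in place as they pass through the stages. For every $\beta$, both outcomes occur at positive momentum, and they lead to different worst-case rates. For design, Theorems 3 and 4 support placing the momentum in the first stage and keeping it small afterwards.

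**Limitations and future work.** For $\gamma<\beta$, we have not determined the rate in the band $(1-\beta)^{3/2}/36<\gamma\le\gamma_*(\beta)$. An isolated front can be pinned there, but we cannot exclude moving trains of fronts. Our rates concern exact gradients, constant learning rates and the average gradient norm. The lower bound does not cover the best iterate. The constants are not optimized: at the default hyperparameters, our proofs of Theorems 2 and 5 need a depth of at least several hundred. They therefore do not quantitatively explain experiments at $k\le10$, or the reported advantage of $2$-Adam. We report no experiments of our own.

## References

- L. Balles, F. Pedregosa and N. Le Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
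- R. Carretero-González, D. K. Arrowsmith and F. Vivaldi. Mode-locking in coupled map lattices. *Physica D* 103, 1997.
- R. Gould and H. Tanaka. Continuous-time analysis of adaptive optimization and normalization. arXiv:2411.05746, 2024.
- J. P. Keener. Propagation and its failure in coupled systems of discrete excitable cells. *SIAM J. Appl. Math.* 47, 1987.
- S. Kim, K. Ozkara and Y. Park. Optimizing large language models with chained LMOs. arXiv:2610.10975, 2026.
- D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
- J. Lee and K. M. Lee. The road taken: The role of optimizers at the edge of stability. arXiv:2608.18415, 2026.
- A. Orvieto and R. Gower. In search of Adam's secret sauce. arXiv:2505.21829, 2025.
- F. Patitucci and A. Mokhtari. Adaptive optimization via momentum on variance-normalized gradients. arXiv:2602.10204, 2026.
- M. Scetbon, C. Ma, W. Gong and E. Meeds. Gradient multi-normalization for stateless and scalable LLM training. arXiv:2502.06742, 2025.
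- S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. arXiv:2404.04454, 2024.
- L. Ziyin, Z. T. Wang and M. Ueda. LaProp: Separating momentum and adaptivity in Adam. arXiv:2002.04839, 2020.

## A The critical curve and the infinite-depth limit

In the appendices we abbreviate $u^{(j)}$ to $x^j$.

*Proof of Lemma 1.* For $y\in[0,1]$, the function $\Gamma_\beta(y)$ decreases in $\beta$ and its denominator lies in $[1+y,2]$. The bounds follow from $\max y(1-y)=1/4$ and $\max y(1-y)/(1+y)=3-2\sqrt2$. For $y>1/2$ the numerator decreases in $y$ and the denominator increases, which locates the maximum. Continuity and monotonicity of $\gamma_*$ give a unique $\gamma_c$.

Let $\gamma=\gamma_*(\beta)$ and let $y$ be a maximizer. Then $-y$ is a multiple zero of $f_{\beta,\gamma}(z)-z$, and hence of

$$
z^2\big(\beta+(1-\beta)z^2\big)-\big(\gamma+(1-\gamma)z\big)^2=(z-1)\big[(1-\beta)z^2(1+z)+\gamma(2-\gamma)z+\gamma^2\big].
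$$

For $\beta=\gamma$, the cubic in brackets has discriminant $4\gamma^3(1-\gamma)(\gamma^3+5\gamma^2-8\gamma+1)$. The last factor is convex on $[0,1]$ and goes from $1$ to $-1$. It therefore has exactly one root there, which lies between $0.137$ and $0.138$. ∎

*Proof of Theorem 1.* **Existence.** We use induction on $n$, starting from $x^j_0=\operatorname{sign}(g_0)$ for $j\ge1$. Suppose the entries before $n$ converge. Then $z_j:=x^j_n$ satisfies

$$
z_j=F_j(z_{j-1}),\qquad F_j(z)=\frac{a_j+bz}{\sqrt{p_j+qz^2}},
$$

where $a_j=[\gamma]_nm^j_{n-1}\to a$, $p_j=[\beta]_nv^j_{n-1}\to p$, $b=1-[\gamma]_n$ and $q=1-[\beta]_n$. We have $p>0$ because $|x^j_0|=1$. So $F_j$ converges uniformly on $\mathbb R$ to a map $F$ determined by the earlier limits. By symmetry assume $a\ge0$.

Fixed points of $F$ solve $z\sqrt{p+qz^2}-bz=a$. The derivative of the left side is even and strictly increasing in $|z|$, so there are at most three. It remains to show that $(z_j)$ converges.

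Suppose first that $a>0$ and $z_j\ge0$ infinitely often. The map $F$ sends $[0,\infty)$ into a compact subset of $(0,\infty)$. Hence $(z_j)$ eventually stays in a compact $F$-invariant interval of positive numbers. On that interval

$$
\left|\frac{d\log F}{d\log z}\right|=\left|\frac{bz}{a+bz}-\frac{qz^2}{p+qz^2}\right|<1.
$$

So $F$ is a contraction in $\log z$. Since the errors $F_j-F$ vanish, $(z_j)$ converges.

Otherwise $a=0$, or $z_j<0$ eventually. The derivative $F'(z)$ has the sign of $bp-aqz$, so the bounded sequence $(z_j)$ eventually stays in an interval on which $F$ increases. If it did not converge, we could choose a non-fixed point $\zeta$ strictly between its lower and upper limits. If $F(\zeta)>\zeta$, then $z_j\ge\zeta$ implies $z_{j+1}>\zeta$ for all large $j$, a contradiction. The case $F(\zeta)<\zeta$ is the same. This proves part 1.

**The criterion.** Let $g_0>0$ and suppose $[\gamma]_1>\gamma_*([\beta]_1)$. By monotonicity, $[\gamma]_n>\gamma_*([\beta]_n)$ for all $n\ge1$. If the limits before $n$ equal $1$, then $F=f_{[\beta]_n,[\gamma]_n}$. This map has no nonpositive fixed point by (3), and its only positive fixed point is $1$ by the contraction above. Hence $u^{(\infty)}_n=1$.

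Conversely, suppose $[\gamma]_1\le\Gamma_{[\beta]_1}(y)$ for some $y>0$. Then $f_{[\beta]_1,[\gamma]_1}$ preserves $(-\infty,-y]$. The entry $x^j_1$ is the $j$th iterate of $g_1/g_0$ under this map. So $g_1/g_0\le-y$ gives $u^{(\infty)}_1\le-y$. ∎

## B Relaxation and propagation of fronts

Throughout this appendix, $0<\gamma\le\beta<1$ are shared.

*Proof of Lemma 2.* Put $y=x^2$, $m=\bar M_\gamma x$, $v=\bar M_\beta y$, $w=\bar M_\gamma y$ and $\bar v=\bar M_\gamma v$. All sums below converge absolutely, and each $\bar M_\alpha$ preserves the sum of a summable sequence.

Since $(1-\beta)y_n=v_n-\beta v_{n-1}$,

$$
(1-\beta)w_n=\bar v_n-\beta\bar v_{n-1}=(1-\gamma)v_n-(\beta-\gamma)\bar v_{n-1}.
$$

Using $1-t\le-\log t$ and Jensen's inequality,

$$
\sum_n\Big(\frac{w_n}{v_n}-1\Big)=\frac{\beta-\gamma}{1-\beta}\sum_n\Big(1-\frac{\bar v_{n-1}}{v_n}\Big)\le\frac{\beta-\gamma}{1-\beta}\sum_n\big(\log v_n-\bar M_\gamma(\log v)_{n-1}\big)=0.\tag{4}
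$$

Jensen's inequality also gives $m^2\le w$ and $\log m^2\ge\bar M_\gamma(\log y)$. With (4), this yields

$$
\sum_n\varphi(m_n^2/v_n)\le\sum_n(\log v_n-\log y_n).
$$

The right side equals $\sum\varphi(y_n)-\sum\varphi(v_n)$, because $\sum(v_n-1)=\sum(y_n-1)$. ∎

Let $k_0$ be the least integer with $\beta^{k_0}<\gamma^2$. By (1), positivity passes to the next stage: if $x^j\ge0$ on $[s,N]$ and $x^{j+1}_s>0$, then $x^{j+1}>0$ on $[s,N]$. The next lemma makes this quantitative.

**Lemma 3** (Harnack-type bound). *For every $c>0$ there is $c'>0$ with the following property. If $j\ge1$, $x^j\ge0$ on $[s,N]$, and $x^i_s\ge c$ for $j<i\le j+k_0$, then $x^{j+k_0}\ge c'$ on $[s,N]$. The same holds for iterates of $\bar{\mathcal A}$ on sequences bounded by $B$.*

*Proof.* Implied constants depend only on $\beta,\gamma,c$. Say that a positive sequence $z$ has property $P(r)$ if $z_n\gtrsim r^{n-t}z_t$ for $s\le t\le n\le N$. By (1), $m^{j+1}$ has $P(\gamma)$. We use two implications.

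(a) Suppose $m^i$ has $P(r)$, and put $q=\beta/r^2$. For $s\le t\le n\le N$,

$$
v^i_n\le\beta^{n-t}v^i_t+\sum_{h<n-t}\beta^h(x^{i-1}_{n-h})^2.
$$

Here $v^i_t=(m^i_t/x^i_t)^2$ and $0\le x^{i-1}_{n-h}\le m^i_{n-h}/(1-\gamma)$. Dividing by $(m^i_n)^2$ gives

$$
(x^i_n)^{-2}\lesssim q^{n-t}(x^i_t)^{-2}+\sum_{h<n-t}q^h.
$$

If $q>1$, then $x^i$ has $P(r/\sqrt\beta)$, because $x^i_t\le B$. If $q<1$, then taking $t=s$ gives $x^i\gtrsim1$.

(b) Suppose $x^i$ has $P(r)$ with $r>\gamma$. Since $x^i_s\ge c$,

$$
m^{i+1}_n\le\gamma^{n-s}B+\sum_{h<n-s}\gamma^hx^i_{n-h}\lesssim x^i_n.
$$

Also $m^{i+1}_n\ge(1-\gamma)x^i_n$ for $n>s$. Hence $m^{i+1}$ has $P(r)$.

Choose $r_0<\gamma$ with $r_0>\gamma\sqrt\beta$ and $r_0^2>\beta^{k_0}$. Start from $P(r_0)$ for $m^{j+1}$ and alternate (a) and (b). At stage $j+a$ the value of $q$ is $\beta^a/r_0^2$. It exceeds $1$ for $a<k_0$ and is below $1$ for $a=k_0$, where (a) finishes the proof. Every inequality used also holds for $\bar M$. ∎

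**Lemma 4** (Relaxation). *For every $\delta>0$ there is $K(\delta)\ge k_0$ with the following property. For all $K\ge K(\delta)$ and $c>0$ there is $\ell=\ell(\delta,K,c)$ such that, if $j\ge1$, $n\ge\ell$ and $x^j\ge c$ on $[n-\ell,n]$, then $|x^{j+K}_n-1|\le\delta$.*

It will matter that $K(\delta)$ does not depend on $c$.

*Proof.* Let $\mathcal Z$ be the set of two-sided sequences $z\le B$ with $\inf z>0$. It is preserved by $\bar{\mathcal A}$, and $\inf\bar{\mathcal A}z\ge(\inf z)/B$.

*Step 1: a uniform lower bound.* If $z\in\mathcal Z$ equals $1$ up to some time $s$, then so do its iterates. Lemma 3 then gives $\bar{\mathcal A}^{k_0}z\ge c_H$, where $c_H\in(0,1]$ depends only on $(\beta,\gamma)$. For general $z\in\mathcal Z$, replace the entries up to $s$ by $1$ and let $s\to-\infty$. Dominated convergence gives the same bound.

*Step 2: $(\bar{\mathcal A}^Kz)_0\to1$ uniformly on $\mathcal Z$.* At the cost of $k_0$ iterations we may assume $z\ge c_H$. All iterates of such sequences take values in $I=[c_HB^{-k_0},B]$.

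For an $I$-valued sequence $x$ with $x-1$ summable, put $H(x)=\sum\varphi(x_n^2)$ and $v=\bar M_\beta(x^2)$. On the relevant compact range, $\varphi(t)$ is comparable to $(t-1)^2$. Inverting the moving average gives $\|x^2-1\|_2\le\frac2{1-\beta}\|v-1\|_2$. Hence Lemma 2 yields $H(\bar{\mathcal A}x)\le\vartheta H(x)$ for a fixed $\vartheta<1$.

Let $\tilde z$ equal $z$ on $(-K^2,0]$ and $1$ elsewhere. Then $H(\bar{\mathcal A}^K\tilde z)\le CK^2\vartheta^K\to0$. Both moving averages are bounded operators for the seminorm $\sup_{h\ge0}\beta^{h/2}|z_{-h}|$, so $\bar{\mathcal A}$ is Lipschitz for it on $I$-valued sequences. Therefore

$$
|(\bar{\mathcal A}^Kz)_0-(\bar{\mathcal A}^K\tilde z)_0|\le BC^K\beta^{K^2/2}\to0.
$$

Choose $K(\delta)\ge k_0$ so that $|(\bar{\mathcal A}^Kz)_0-1|\le\delta/2$ for all $z\in\mathcal Z$ and $K\ge K(\delta)$.

*Step 3: finite windows.* Fix $K\ge K(\delta)$ and $c$, and suppose there are counterexamples with $\ell\to\infty$. Shift their final times $n$ to $0$. Along a subsequence, the inputs $x^j$ converge pointwise on $(-\infty,0]$ to a sequence $z$ with values in $[c,B]$. All stages are bounded by $B$, and the bias corrections tend to $1$. Dominated convergence, applied $K$ times, gives $x^{j+K}_n\to(\bar{\mathcal A}^Kz)_0$. This contradicts Step 2. ∎

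Write $K_1=K(1/2)$. If $k>K_1$, then $k-1$ is a sum of at most $k$ integers in $[K_1,2K_1]$. Repeated use of Lemma 4 therefore gives a constant $\ell_0$ such that

$$
k>K_1,\quad x^1\ge\tfrac12\text{ on }[s,N]\quad\Longrightarrow\quad x^k\ge\tfrac12\text{ on }[s+k\ell_0,N].\tag{5}
$$

**Lemma 5** (Propagation). *Suppose also that $\gamma>\gamma_*(\beta)$. There is an integer $J$ such that, for every $c>0$, some $\ell_P\ge1$ has the following property. If $j\ge1$, $N\ge s+\ell_P$, $x^j\ge0$ on $[s,N]$, and $x^i_s\ge c$ for $j<i\le j+J$, then $x^{j+J}>0$ on $[s,N+1]$.*

*Proof.* Only time $N+1$ needs an argument. By (3), there is $\kappa>0$ with $f_{\beta,\gamma}(z)\ge z+2\kappa$ on $[-B,0]$. By continuity there is $\delta\in(0,1/2)$ such that

$$
\frac{\gamma'm+(1-\gamma')z}{\sqrt{\beta'v+(1-\beta')z^2}}\ge z+\kappa\qquad\text{for }z\in[-B,0]
$$

whenever $|m-1|$, $|v-1|$, $|\gamma'-\gamma|$ and $|\beta'-\beta|$ are at most $\delta$. Put $K=K(\delta/6)$ and $J=k_0+K+\lceil B/\kappa\rceil+1$.

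Let $j+k_0+K\le i<j+J$. Lemma 3 gives $x^{i-K}\ge c'$ on $[s,N]$. Lemma 4 then gives $|x^i-1|\le\delta/6$ on $[s+\ell,N]$, where $\ell=\ell(\delta/6,K,c')$. For large enough $\ell_P$, it follows from (1) that $m^{i+1}_N$ and $v^{i+1}_N$ are within $\delta$ of $1$. Also $[\gamma]_{N+1}$ and $[\beta]_{N+1}$ are within $\delta$ of $\gamma$ and $\beta$.

Across these stages, $x^i_{N+1}$ therefore increases by at least $\kappa$ per stage while it is nonpositive. Once positive it stays positive, since $m^{i+1}_N>0$. It starts at $-B$ or above, so $x^{j+J}_{N+1}>0$. ∎

*Proof of Theorem 2.* Take $s=0$, where $x^i_0=1$ for all $i\ge1$, and let $N_0=\ell_P$. By Lemma 5 and induction, $x^{1+aJ}>0$ on $[0,N+a]$ for every $a\ge0$. Hence $x^{k-k_0}>0$ on $[0,N+h_k]$, where

$$
h_k:=\lfloor(k-k_0-1)/J\rfloor.
$$

Lemma 3 bounds $x^k$ below on this interval by a positive constant. ∎

## C Pinning

*Proof of Theorem 3.* The case $n=0$ is immediate, so fix $n\ge1$.

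**Case (ii).** Let $y\in(0,1/2]$ maximize $\Gamma_{\gamma_c}$. By (2), every stage is bounded by $1$. Suppose $j\ge2$ and $z:=x^{j-1}_n\ge y$, and put $\alpha=[\gamma_j]_n$. Then $\alpha\le\gamma_c=\Gamma_{\gamma_c}(y)\le\Gamma_\alpha(y)$. By (3) and monotonicity,

$$
\frac{(1-\alpha)z-\alpha}{\sqrt{\alpha+(1-\alpha)z^2}}=-f_{\alpha,\alpha}(-z)\ge y.
$$

Since $m^j_{n-1}\ge-1$ and $v^j_{n-1}\le1$, this positive quantity is a lower bound for $x^j_n$. Induction on $j$ finishes this case.

**Case (i).** Put $\varepsilon=1-\beta$, $\Lambda=2B$ and $\mu=1-\varepsilon/6\ge5/6$. By convexity, $\mu^{-2}\le1+\varepsilon/2$. Consider the cone

$$
\mathcal C=\{x:\ x_n>0,\ |x_{n-h}|\le\Lambda^hx_n\text{ for }1\le h\le n\}.
$$

It contains $x^1$ by (2). We show that each stage $j\ge2$ preserves it. Let $x\in\mathcal C$ be the input and $x'=m/\sqrt v$ the output. With $q=\gamma_j\Lambda\le\varepsilon/18$, summing geometric series gives

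$$
m_n\ge(1-\gamma_j)\frac{1-2q}{1-q}\,x_n,\qquad|m_{n-h}|\le\frac{\Lambda^hx_n}{1-q}.
$$

Since $(1-\gamma_j)(1-2q)\ge1-3q\ge\mu$, we obtain $m_n\ge\mu x_n$ and $|m_{n-h}|\le\Lambda^hm_n/\mu$. Fix $h\in[1,n]$. There are two possibilities.

- If $v_{n-h}\ge v_n/\mu^2$, then $|x'_{n-h}|\le\Lambda^hx'_n$ directly.
- Otherwise, (1) gives $v_n\le w\mu^{-2}v_n+(1-w)\Lambda^{2(h-1)}x_n^2$ with $w\le\beta$. We have $1-w\mu^{-2}\ge1-w-\varepsilon/2\ge(1-w)/2$, so $v_n\le2\Lambda^{2(h-1)}x_n^2$. Hence $\Lambda^hx'_n\ge\mu\Lambda/\sqrt2\ge B\ge|x'_{n-h}|$.

Thus every $x^j$ with $j\ge1$ lies in $\mathcal C$.

For the size of the update, fix $h\ge1$ with $\beta^hB^2\le1/4$ and put $y=\Lambda^{-h}/2$. The input to a stage $j\ge2$ is bounded by $B$ and lies in $\mathcal C$, so $v_n\le1/4+\Lambda^{2h}x_n^2$. If $x_n\ge y$, then

$$
x'_n\ge\frac{\mu x_n}{\sqrt{1/4+\Lambda^{2h}x_n^2}}\ge\sqrt2\,\mu y\ge y.
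$$

Since $x^1_n\ge1/2\ge y$, induction finishes the proof. ∎

## D Deriving the upper bound on the rate

*Proof of Theorem 4.* **Step 1: responsiveness.** We claim that there are $c_1>0$ and an integer $C_1$ such that, in each coordinate,

$$
x^1\ge\tfrac12\text{ on }[\max(0,n-C_1T),n]\quad\Longrightarrow\quad x^k_n\ge c_1.\tag{6}
$$

For pinned hyperparameters this is Theorem 3. For shared hyperparameters and $T=k$, take $C_1\ge\ell_0$ and consider three cases.

- If $k>K_1$ and $n\ge k\ell_0$, use (5).
- If $k>K_1$ and $n<k\ell_0$, then $x^1>0$ on $[0,n]$ and $x^i_0=1$ for all $i\ge1$. Use Lemma 3 with $s=0$ and $j=k-k_0$.
- If $k\le K_1$, suppose $x^j\ge b>0$ on $[\max(0,t-h),t]$, where $2B\gamma^h\le b/2$. Then (1) gives $m^{j+1}_t\ge b/2$, so $x^{j+1}_t\ge b/(2B)$. Apply this at most $K_1$ times, enlarging $C_1$ as needed.

**Step 2: slowly varying gradients.** Put $\rho=\beta^{1/(4T)}$ and, in each coordinate,

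$$
\Omega_n=\sum_{t=1}^n\rho^{n-t}|g_t-g_{t-1}|.
$$

Then $|g_t-g_n|\le\rho^{-(n-t)}\Omega_n$ for $t\le n$. Suppose $\Omega_n<\delta|g_n|$. By scale invariance and symmetry we may take $g_n=1$. For $t$ in the interval of (6) and $0\le h\le t$,

$$
|g_{t-h}-1|\le\delta\beta^{-C_1/4}\beta^{-h/4}.
$$

The first-stage weights at lag $h$ are at most $\beta^h$, so $m^1_t$ and $v^1_t$ are $1+O(\delta)$. For a small constant $\delta$, (6) therefore applies and gives $g_nx^k_n\ge c_1|g_n|$.

If instead $\Omega_n\ge\delta|g_n|$, we use $|x^k_n|\le B$. In both cases,

$$
g_nx^k_n\ge c_1|g_n|-(B+c_1)\Omega_n/\delta.
$$

**Step 3: descent.** Smoothness and (2) give $\|g_t-g_{t-1}\|_1\le SB\eta$. So the sum of $\Omega_n$ over coordinates is at most $SB\eta/(1-\rho)\le CTS\eta$. Hence

$$
L(\theta_{n+1})-L(\theta_n)\le-\eta\langle g_n,u^{(k)}_n\rangle+\tfrac12SB^2\eta^2\le-c_1\eta\|g_n\|_1+CTS\eta^2.
$$

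Summing over $n<N$ proves the theorem. ∎

## E Persistent oscillation and the lower bound

Theorem 2 produces one overshoot. To repeat it, we must show that every stage regains a definite size soon after the front passes.

We need two elementary inequalities. If $i\ge2$, $x^i_{n-1}>0$ and $x^{i-1}_n\ge0$, then

$$
x^i_n\ge\min\{\tfrac\gamma2x^i_{n-1},\,1-\gamma\},\qquad x^i_n\ge\frac{1-\gamma}B\,x^{i-1}_n.\tag{7}
$$

Indeed, $m^i_n\ge\frac\gamma2m^i_{n-1}+(1-\gamma)x^{i-1}_n$, while $\sqrt{v^i_n}$ is bounded both by $\sqrt{v^i_{n-1}}+x^{i-1}_n$ and by $B$.

*Proof of Theorem 5.* Put $D=2k_0+K_1$ and $c_0=\frac12((1-\gamma)/B)^D$. Let $c_1$ and $\ell_P$ be the constants given by Lemmas 3 and 5 for $c=c_0$, and put $R=B\ell_P$.

We treat every loss on $\mathbb R$ whose derivative is $S$-Lipschitz and satisfies

$$
\theta L'(\theta)>0\ \text{ for }\theta\ne0,\qquad|L'(\theta)|\ge S(|\theta|-R\eta).\tag{8}
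$$

Let $|\theta_0|\ge R\eta$, and rescale so that $\eta=S=1$. Since $|g_{n-h}-g_n|\le Bh$, there is a constant $R'\ge2R$ such that

$$
|\theta_n|\ge R'\quad\Longrightarrow\quad x^1_n\operatorname{sign}(\theta_n)\ge\tfrac12.\tag{9}
$$

Call a time $s$ *aligned* if $|\theta_s|\ge R$ and $x^i_s\operatorname{sign}(\theta_s)\ge c_0$ for $1\le i\le k$. Time $0$ is aligned. Given an aligned time $s$, say with $\theta_s>0$, we construct a later one of the opposite sign. Throughout, $k$ is larger than a constant depending only on $(\beta,\gamma)$.

**Step 1: overshoot.** While $\theta\ge0$, all stages stay positive and $x^k\ge c_1$ by Lemma 3. So there is a first time $n_0+1>s$ at which $\theta$ is negative, and

$$
s+\ell_P\le n_0\le s+\theta_s/c_1.
$$

Let $\tau_j\le\infty$ be the first time after $n_0$ at which $x^j<0$. Since positivity passes to the next stage, $n_0+1=\tau_0\le\tau_1\le\dots\le\tau_k$. Lemma 3 gives

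$$
x^{j+k_0}\ge c_1\text{ on }[s,\tau_j)\qquad(1\le j\le k-k_0).\tag{10}
$$

Lemma 5 gives $\tau_{j+J}\ge\tau_j+1$ for $1\le j\le k-J$, and hence $\tau_{k-k_0}\ge n_0+1+h_k$. So $\theta$ is nonincreasing on $[s,\tau_k]$, and

$$
\theta_{n_0+1+h}\le-c_1h\qquad(0\le h\le h_k).\tag{11}
$$

Put $n_1=n_0+1+\lceil R'/c_1\rceil$. Let $[n_1,n_2]$ be the maximal interval starting at $n_1$ on which $\theta\le-R'$, allowing $n_2=\infty$. Then $n_2\ge\tau_k$, and $x^1\le-1/2$ on $[n_1,n_2]$ by (9). Now (5) gives

$$
\tau_k\le n_1+k\ell_0.\tag{12}
$$

By (11), $n_2-\tau_k\ge(c_1h_k-R')/B-1$, which exceeds any given constant for large $k$. Finally, $g<0$ on $[\tau_0,n_2]$, so induction on $j$ gives $x^j<0$ on $[\tau_j,n_2]$.

**Step 2: the front has bounded width.** We claim that for a constant $W\ge1$,

$$
x^j\le-\tfrac12\text{ on }[\tau_j+W,n_2]\qquad\text{for }j=1,\,1+D,\,1+2D,\dots\text{ with }j\le k.\tag{13}
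$$

For $j=1$ it suffices that $W\ge\lceil R'/c_1\rceil$. Assume (13) for $j$, where $j+D\le k$. Put $t^*=\tau_{j+D}$ and $\ell_1=\ell(\frac12,D,\frac12)$. If $t^*\ge\tau_j+\ell_1$, then Lemma 4 gives (13) for $j+D$ with the same $W$.

Otherwise the front crosses these $D$ stages quickly, and we show that this requires a negative input of definite size. Put $i=j+k_0$. By (10), $m^{i+1}_{\tau_j-1}\ge(1-\gamma)c_1$. At most $\ell_1$ steps later, $m^{i+1}_{t^*}<0$. So by (1), some $t\in[\tau_j,t^*]$ has

$$
x^i_t\le-(1-\gamma)^2\gamma^{\ell_1}c_1.
$$

Apply the first inequality of (7) to $-x$ at most $\ell_1$ times, and then the second $k_0$ times. This gives

$$
x^i_{t^*+1},\dots,x^{i+k_0}_{t^*+1}\le-c_2
$$

for a constant $c_2>0$. Lemma 3 then gives $x^{j+2k_0}\le-c_3$ on $[t^*+1,n_2]$ for a constant $c_3>0$. By Lemma 4, (13) holds for $j+D$ provided $W\ge1+\ell(\frac12,K_1,c_3)$. Neither $c_2$ nor $c_3$ depends on $W$, so one choice of $W$ works for all $j$.

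**Step 3: repetition.** Put $s'=\tau_k+W\le n_2$. By (13) and the second inequality of (7), $x^i_{s'}\le-c_0$ for all $1\le i\le k$. So $s'$ is aligned. By (11) and (12),

$$
|\theta_{s'}|\ge c_1h_k-BW\ge ck,\qquad s'-n_0\le Ck,
$$

and therefore $|\theta_n|\le Ck$ on $[n_0+1,s']$.

Iterating gives aligned times $0=s_0<s_1<\cdots$ of alternating sign, with $s_1\le C(|\theta_0|+k)$. For $a\ge1$ they satisfy $|\theta_{s_a}|\ge ck$ and $s_{a+1}-s_a\le Ck$. Also $|\theta_n|\le Ck$ for all $n\ge s_1$.

After each $s_a$ with $a\ge1$, the iterate keeps its sign and satisfies $|\theta_n|\ge ck/2$ for $\lfloor ck/(2B)\rfloor$ steps. These periods occupy a fixed positive fraction of the time. Using (8) and undoing the rescaling,

$$
\frac1N\sum_{n<N}|g_n|\ge cS\eta k\qquad\text{for all }N\ge C\big(|\theta_0|/\eta+k\big).\tag{14}
$$

The quadratic satisfies (8), so part 1 follows.

**Step 4: every learning rate.** Suppose first that $\eta\ge\sqrt{\Delta/(SkN)}$. Take $\theta_0=R\eta$. Let $L'$ be continuous, odd and piecewise linear, with slope $\min\{S,2\Delta/(R\eta)^2\}$ on $|\theta|\le R\eta$ and slope $S$ elsewhere. This convex problem lies in $\mathcal F(S,\Delta)$ and satisfies (8), so (14) gives part 2.

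Otherwise take $\theta_0=\max\{2B\eta N,\sqrt{2\Delta/S}\}$ and $L(\theta)=\Delta\theta^2/\theta_0^2$, which also lies in $\mathcal F(S,\Delta)$. For $n<N$ we have $\theta_n\ge\theta_0/2$, so

$$
g_n\ge\frac\Delta{\theta_0}\ge\min\left\{\frac1{2B}\sqrt{\frac{kS\Delta}N},\ \sqrt{\frac{S\Delta}2}\right\}.
$$

Since $N\ge k$, part 2 follows in this case too. ∎

## F Deriving the stopping condition

*Proof of Theorem 6.* In this proof, implied constants may depend on $g$ and on all the hyperparameters. Put $a_j=-\log\gamma_j$, $b_j=-\frac12\log\beta_j$ and $t_j=b_{j+1}+\dots+b_k$. The stated condition is $a_j>t_{j-1}$ for all $j$.

**Sufficiency.** Since $x^{j-1}_0\ne0$, we have $\sqrt{v^j_n}\gtrsim e^{-b_jn}$. Suppose $x^{j-1}$ decays exponentially at a rate greater than $t_{j-1}$, as $x^0=g$ does. Then so does $m^j$, because $a_j>t_{j-1}$. Hence $x^j$ decays at a rate greater than $t_{j-1}-b_j=t_j$. By induction $x^k$ decays at a positive rate.

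**Necessity.** Take $g=(1,0,0,\dots)$. We claim that $x^j_n\asymp(n+1)^{p_j}e^{-\xi_jn}$ for $j\ge1$, where

$$
\xi_0=\infty,\qquad\xi_j=\min(\xi_{j-1},a_j)-\min(\xi_{j-1},b_j).
$$

We also claim that $p_j\ge0$ if $\xi_j>0$, and $p_j\ge-1/2$ if $\xi_j=0$.

For $j=1$ this holds with $p_1=0$. For the inductive step, write $(\xi,p)$ for the exponents of the input and $(a,b)$ for the parameters of the stage. Summing the moving averages gives

$$
m_n\asymp(n+1)^{p'}e^{-\min(\xi,a)n},\qquad\sqrt{v_n}\asymp(n+1)^{p''}e^{-\min(\xi,b)n}.
$$

Here $p'$ is $p$, $p+1$ or $0$ according as $\xi<a$, $\xi=a$ or $\xi>a$. Likewise $p''$ is $p$, $p+\frac12$ or $0$ according as $\xi<b$, $\xi=b$ or $\xi>b$. The equality cases use $p\ge0$, which holds because $\xi>0$ there.

If the new rate is positive, then $\xi>b$, so $p'-p''=p'\ge0$. If it is zero, then either $\xi\le\min(a,b)$ or $a=b<\xi$, and in both cases $p'-p''\ge-1/2$. This proves the claim.

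It follows that $\sum_nx^k_n<\infty$ only if $\xi_k>0=t_k$. Since $t_j\ge0$, the inequality $\xi_j>t_j$ forces $\xi_{j-1}>b_j$, and hence $\min(\xi_{j-1},a_j)>t_{j-1}$. Backward induction gives $a_j>t_{j-1}$ for every $j$. ∎
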